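\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Entropy criteria for the energy conditions\\ of nonlinear filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
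\maketitle

\begin{abstract}
Cass, Clark and Crisan derive the filtering equations from two hypotheses,
finite average energy and finite transformed average energy. We determine when
each of these holds after stopping at times that depend only on the
observations. The signal is a jump-diffusion with coefficients of linear growth,
a bounded correlation coefficient and a uniformly nondegenerate jump
coefficient. The sensor is Lipschitz and comparable in size to the state at
infinity. The transformed energy then still requires second moments. The average
energy is locally finite exactly when the L\'evy measure has a logarithmic
moment and the binary order of magnitude of the initial state has finite
entropy. Behind this lies an exact test, in the form of an entropy series, for
the finiteness of regularly varying moments of the filter, averaged against any
probability measure with compact support in the positive times. In particular,
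the filter has finite variance at a given positive time if and only if the
masses that the L\'evy measure gives to large dyadic shells have finite entropy.
No moment condition is equivalent to this.
\end{abstract}

\section{Introduction}

A nonlinear filter is the conditional law $\pi_t$ of a hidden signal $X_t$,
given noisy measurements of a function $h(X)$ up to time $t$. When $h$ is
unbounded, the equations for $\pi$ are usually derived under a hypothesis of
finite energy. This paper concerns the exact content of such hypotheses once the
observations are taken into account. We first recall where they come from.

The innovations method of Fujisaki, Kallianpur and Kunita \cite{fkk} assumes that
the average energy $\EE\int_0^t|h(X_s)|^2ds$ is finite. The method of Kallianpur
and Striebel \cite{ks}, which leads to the equation of Zakai \cite{z}, requires
a Girsanov exponential $Z$ to be a martingale; see \cite{bc} for both approaches.
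Cass, Clark and Crisan \cite{ccc} put these requirements on a common footing.
Their $Z\log Z$ lemma shows that finite transformed average energy,
$\EE\int_0^tZ_s|h(X_s)|^2ds<\infty$, makes $Z$ an $H^1$ martingale, and that
finite average energy does the same for $1/Z$ under the new measure. They verify
both conditions for jump-diffusions whose initial state and L\'evy measure have
second moments.

Other work has relaxed these assumptions in several directions. Kouritzin and
Long \cite{kl} obtain the filtering equations without finite energy, and cover
linear sensors of stable signals of index greater than one. Applebaum and
Blackwood \cite{ab} study linear filters whose observation noise has infinite
variance. Germ and Gy\"ongy \cite{gg} treat correlated jump-diffusions with
square-integrable jumps, and prove the martingale property of $Z$ with no moment
of the initial state. Xiong, Xu and Yang \cite{xxy} handle an unbounded input to
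a diffusion model, with square-integrable initial state, by applying the entropy
argument up to stopping times of the observation filtration.

Such stopping times cost nothing, since the user of a filter can compute them. It
is therefore natural to ask when the two energies of \cite{ccc} are finite after
stopping. For the average energy, this asks whether
$\int_0^t\pi_s(|h|^2)\,ds$ is finite. The closest results that we know concern a
signal that is constant in time. Guo, Wu, Shamai and Verd\'u \cite{gwsv} show that
its posterior law is sub-Gaussian for every prior, and Wu and Verd\'u \cite{wv}
show that the mutual information is finite exactly when the integer part of the
signal has finite entropy. A signal that jumps behaves differently, because a
large jump may have occurred too recently to be seen.

In this paper we answer the question for the jump-diffusions of \cite{ccc}, with
no moment assumptions. We require in addition that $h$ be Lipschitz and comparable
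in size to the state at infinity, and that the jump coefficient be uniformly
nondegenerate. Theorem \ref{thm:main} decides whether $\int\pi_t(g)\,\mu(dt)$ is
finite, for every regularly varying weight $g$ of order at least two and every
probability measure $\mu$ with compact support in $(0,\infty)$. The answer is
deterministic, and is given by an entropy series over jump sizes and time
intervals. Theorem \ref{thm:energy} shows that the average energy is locally finite
if and only if the L\'evy measure has a logarithmic moment and
$\lfloor\log_2(1+|X_0|)\rfloor$ has finite entropy. Theorem \ref{thm:transformed}
shows that stopping gains nothing for the transformed energy. To our knowledge
these criteria are new, even for a scalar L\'evy process observed linearly in
independent noise.

Two classical ideas enter the argument. Our lower bound for the filter is a mixture
of the change-detection statistics of Shiryaev \cite{shi}, whose stationary law has
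a tail of order $1/y$ \cite{ps,duf}. The condition $\sum w\log(1/w)<\infty$ is the
familiar one for summing variables with such tails, as in the lemma of Stein and
Weiss \cite{sw}. Here the variables are dependent, and the necessity of the
condition needs a separate proof.

\section{The Filtering Framework}

We work on a filtered probability space $(\Omega,\cF,(\cF_t),\PP)$ satisfying the
usual conditions. It carries a standard $(\cF_t)$-Brownian motion $(V,W)$, with $W$
of dimension $m$, and an $\RR^r$-valued $(\cF_t)$-L\'evy process $L$ with no Gaussian
part and with L\'evy measure $F$. The signal is any c\`adl\`ag adapted
$\RR^d$-valued solution of
\begin{equation}\label{signal}
dX_t=f(X_{t-})\,dt+\sigma(X_{t-})\,dV_t+\bar\sigma(X_{t-})\,dW_t
+\tilde\sigma(X_{t-})\,dL_t ,
\end{equation}
and the observation is
\[
Y_t=\int_0^th(X_s)\,ds+W_t .
\]
Uniqueness for (\ref{signal}) is not needed. The measure $F$ and the law $\pi_0$
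of $X_0$ are arbitrary. The following two conditions are in force throughout.

\begin{condition}\label{c1}
The coefficients in (\ref{signal}) are Borel. The functions $f,\sigma,\tilde\sigma$
have at most linear growth, and $\bar\sigma$ is bounded.
\end{condition}

\begin{condition}\label{c2}
The function $h$ is Lipschitz, and there is $c_0>0$ such that, for all $x$ and $z$,
\[
|h(x)|\ge c_0|x|-c_0^{-1},\qquad |\tilde\sigma(x)z|\ge c_0|z| .
\]
\end{condition}

Condition \ref{c1} is the assumption on the coefficients in \cite[Section 3.1]{ccc}.
Condition \ref{c2} says that large jumps produce large states and that the sensor
registers them.

Let $(\cY_t)$ be the usual augmentation of the filtration of $Y$. We write $\pi_t$
for the conditional law of $X_t$ given $\cY_t$, in its weakly c\`adl\`ag version
\cite[Theorem 2.1 and Corollary 2.26]{bc}. Put
\[
Z_t=\exp\Big(-\int_0^th(X_s)^\top dW_s-\frac12\int_0^t|h(X_s)|^2ds\Big),
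\qquad \tilde Z_t=Z_t^{-1}.
\]

\begin{definition}
The average energy is \emph{locally finite} if there are $(\cY_t)$-stopping times
$\tau_N\uparrow\infty$ with $\EE\int_0^{\tau_N}|h(X_s)|^2ds<\infty$ for every $N$.
Local finiteness of the transformed average energy is defined in the same way, with
integrand $Z_s|h(X_s)|^2$.
\end{definition}

We measure the size of a vector by $\kappa(x)=\lfloor\log_2(1+|x|)\rfloor$, and set
\[
R_t=1+|X_t|,\qquad \nu_k=F(\kappa=k)\quad(k\ge1),\qquad
\nu_k^0=\pi_0(\kappa=k)\quad(k\ge0).
\]
Note that $\sum_{k\ge1}\nu_k=F(|z|\ge1)<\infty$. Let $\cD_k$, for $k\ge1$, be the
family of intervals $(i4^{-k},(i+1)4^{-k}]$, $i\ge0$. For a probability measure $\mu$
with compact support in $(0,\infty)$, put
\[
\Ent_k(\mu)=\sum_{I\in\cD_k}\mu(I)\log\frac1{\mu(I)} .
\]
Each interval has four children, so $0\le\Ent_{k+1}(\mu)-\Ent_k(\mu)\le\log4$.
Finally, let $\psi(w)=w(1+\log^+(1/w))$, with $\psi(0)=0$. This function is
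increasing and subadditive.

\begin{definition}
A Borel function $g:\RR^d\to(0,\infty)$ is a \emph{weight of order $p$} if there are
numbers $g_k>0$, with $g_{k+1}/g_k\to2^p$, such that $g(x)/g_{\kappa(x)}$ is bounded
above and away from zero. Its \emph{entropy series} with respect to $\mu$ is
\begin{equation}\label{series}
\Sigma(g,\mu)=\sum_{k\ge1}\big(\psi(q_k)+q_k\Ent_k(\mu)\big),
\qquad q_k=4^{-k}g_k\nu_k .
\end{equation}
\end{definition}

Positive regularly varying functions of $|x|$ that are locally bounded above and
away from zero are weights. By Condition \ref{c2}, so is $1+|h|^2$, with $g_k=4^k$.

\subsection{Preliminary Results}

Fix a finite horizon $T$, and from now on keep in $\cD_k$ only the intervals that
meet $[0,T]$. There are at most $C4^k$ of them. The letters $c,C$ denote positive
constants, and $\varepsilon_k$ denotes any bound of the form $Ce^{-ck^2}$. These may
change from line to line, but do not depend on scale indices or time variables.

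Conditions \ref{c1} and \ref{c2} show that $x'=x+\tilde\sigma(x)z$ satisfies
$1+|x'|\le C(1+|x|)(1+|z|)$ and $1+|z|\le C(1+|x|)(1+|x'|)$. Hence
\begin{equation}\label{jump}
|\kappa(x+\tilde\sigma(x)z)-\kappa(z)|\le\kappa(x)+C .
\end{equation}
We call $s$ a \emph{$k$-jump} if $|\Delta L_s|\ge k^{-5}$, and put
\[
\lambda_k=F(|z|\ge k^{-5})\le Ck^{10},\qquad u_k=k^24^{-k}\le\tfrac14 .
\]
The first lemma says that the signal hardly moves in time $u_k$, unless there is a
$k$-jump.

\begin{lemma}\label{calm}
Let $S\le T$ be a stopping time. Let $C_k(S)$ be the event that
\begin{equation}\label{calmeq}
|X_v-X_S|\le k^{-3}R_S,\qquad
\Big|\int_S^v(h(X_s)-h(X_S))^\top dW_s\Big|\le k^{-1}2^{-k}R_S
\end{equation}
for all $v\in[S,S+u_k]$ such that $(S,v]$ contains no $k$-jump. Then
$\PP(C_k(S)^c\mid\cF_S)\le\varepsilon_k$, with constants independent of $S$.
\end{lemma}

\begin{proof}
We may take $k$ large. We use Bernstein's inequality \cite{vdg}: a real local
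martingale $N$, null at zero, with jumps bounded by $b$ and predictable quadratic
variation bounded by $a$, satisfies
\[
\PP(\sup|N|\ge y)\le2\exp\big(-y^2/(2a+2by)\big).
\]
It is applied conditionally on $\cF_S$.

Let $\theta$ be the minimum of $S+u_k$, the first $k$-jump after $S$, and
$\inf\{v\ge S:|X_v-X_S|>k^{-3}R_S\}$. On $(S,\theta]$ we have $R_{s-}\le2R_S$.
Remove the $k$-jumps from $L$ in the right-hand side of (\ref{signal}), integrate over
$(S,v\wedge\theta]$, and divide by $R_S$. The resulting process $U_v$ is the sum of a
drift bounded by $Ck^5u_k$ and a martingale whose coordinates have
$b\le Ck^{-5}$ and $a\le Cu_k$. If the first inequality in (\ref{calmeq}) fails at
an admissible $v$, then $|U_\theta|\ge k^{-3}$. Bernstein's inequality with
$y=ck^{-3}$ bounds the probability of this by $\varepsilon_k$.

If the first inequality holds at all admissible $v$, then all of them lie in
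$[S,\theta]$. The integral in (\ref{calmeq}), stopped at $\theta$, is continuous and
has quadratic variation at most $Ck^{-6}R_S^2u_k=Ck^{-4}4^{-k}R_S^2$. A second
application of Bernstein's inequality finishes the proof.
\end{proof}

The next lemma is the source of the necessity of the entropy conditions.

\begin{lemma}[The $w\log w$ lemma]\label{wlogw}
Let $w_I\ge0$ be given for $I\in\bigcup_k\cD_k$, with $\sum_{I\in\cD_k}w_I\le1$ for
each $k$ and $\sum_I\psi(w_I)=\infty$. For $I\in\cD_k$ with $w_I>0$, put
\begin{equation}\label{ell}
\ell_I=\min\{k,\,1+\lfloor\log(1/w_I)\rfloor\},
\end{equation}
and let $J_I$ be the set of points within distance $\ell_I4^{-k}$ of $I$. Let
$M_I\ge0$ be random variables of mean one. Suppose that, for $I\in\cD_k$ and
$I'\in\cD_{k'}$,
\begin{equation}\label{cov}
\EE[M_IM_{I'}]\le
\exp\Big(\tfrac18\,2^{-|k-k'|}\max(\ell_I,\ell_{I'})\,
\one_{\{J_I\cap J_{I'}\ne\emptyset\}}\Big).
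\end{equation}
Then $\sum_Iw_I\ell_IM_I=\infty$ almost surely.
\end{lemma}

\begin{proof}
The intervals $I\in\cD_k$ with $w_I<e^{-2k}$ contribute at most
$C4^k(1+2k)e^{-2k}$ to $\sum\psi(w_I)$, and this is summable in $k$. For the
remaining intervals, $\psi(w_I)\le3w_I\ell_I$. Thus $\sum w_I\ell_I=\infty$.

Fix $I\in\cD_k$, a level $k'$ and an integer $j\ge\ell_I$, and write $D=|k-k'|$.
Consider the intervals $I'\in\cD_{k'}$ with $\ell_{I'}=j$ and
$J_I\cap J_{I'}\ne\emptyset$. There are at most $Cj4^D$ of them, and each has
$w_{I'}\le e^{1-j}$. Their total weight is therefore at most
\[
\min\{1,\,Cj4^De^{-j}\}\le Cj^{1/4}2^{D/2}e^{-j/4}.
\]
For each of them, (\ref{cov}) and convexity give
\[
\operatorname{Cov}(M_I,M_{I'})\le\exp(2^{-D}j/8)-1\le2^{-D}e^{j/8}.
\]
When $J_I$ and $J_{I'}$ are disjoint, the covariance is not positive. Consequently
\[
\sum_{I':\,\ell_{I'}\ge\ell_I}w_{I'}\ell_{I'}\operatorname{Cov}(M_I,M_{I'})^+
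\le C\sum_{k'}2^{-|k-k'|/2}\sum_{j\ge1}j^{5/4}e^{-j/8}\le C .
\]
So every finite partial sum of $\sum w_I\ell_IM_I$ has variance at most a constant
times its mean. The means tend to infinity, and Chebyshev's inequality gives the
result.
\end{proof}

\section{Two Particular Cases}\label{cases}

We evaluate the series (\ref{series}) for the quadratic weight, for which
$q_k=\nu_k$.

\subsection{A single time}

If $\mu=\delta_t$, then $\Ent_k(\mu)=0$, and the series converges exactly when
\begin{equation}\label{entF}
\sum_{k\ge1}\nu_k\log\frac1{\nu_k}<\infty .
\end{equation}
The following heuristic, which is not used in the proofs, explains this condition.
Take $X=L$ and $h(x)=x$ in one dimension. Jumps of size $2^k$ contribute to the
unnormalised second moment of the filter roughly
\[
\nu_k4^k\int_0^t\exp\big(2^k(Y_t-Y_{t-u})-\tfrac12 4^ku\big)\,du
\approx\nu_k\int_0^\infty e^{B_u-u/2}\,du ,
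\]
where $B$ is a Brownian motion. By Dufresne's identity \cite{duf}, which appears in
\cite{ccc} for a different purpose, the last integral has a tail of order $1/y$.
Truncating the contribution at one leaves a mean of order $\nu_k\log(1/\nu_k)$.

Since $w\log(1/w)\le2w\log k+k^{-2}$, condition (\ref{entF}) follows from
\begin{equation}\label{loglog}
\int_{|z|\ge3}\log\log|z|\,F(dz)<\infty .
\end{equation}
If $\nu_k$ is eventually nonincreasing, then $\nu_k\le C/k$, and the two conditions
are equivalent. For example, $\nu_k=k^{-1}(\log k)^{-2}$, $k\ge2$, violates both.

In general, (\ref{entF}) is not a condition on the heaviness of the tail. Given any
$F$, choose $k_1<k_2<\cdots$ with $\sum_{k>k_j}\nu_k\le2^{-j}$, and push the mass of
the shells $k_j<k\le k_{j+1}$ outwards into the shell $k_{j+1}$. The new L\'evy
measure has a heavier tail, and it satisfies (\ref{entF}).

\subsection{An interval of times}

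If $\mu$ is uniform on a compact interval of $(0,\infty)$, then
$\Ent_k(\mu)=k\log4+O(1)$. As $\sum k\nu_k<\infty$ implies (\ref{entF}), the series
converges exactly when
\begin{equation}\label{logF}
\int_{|z|\ge1}\log|z|\,F(dz)<\infty .
\end{equation}
Singular measures interpolate between the two cases. For $0<a\le1$, let $\mu$ be the
law of $1+\sum_{j\ge1}\xi_j4^{-\lceil j^{1/a}\rceil}$, where the $\xi_j$ are
independent fair bits. Then $\Ent_k(\mu)$ is of order $k^a$, and the series converges
exactly when $\int_{|z|\ge1}(\log|z|)^aF(dz)<\infty$.

\section{The Change of Probability Measure}

The reference measure exists without any energy condition. The argument is the usual
one for linear growth, which goes back to Bene\v{s} \cite{benes}; compare
\cite[Theorem 2.2]{gg}.

\begin{proposition}\label{mart}
The process $Z$ is a martingale.
\end{proposition}

\begin{proof}
Fix $t$ and let $\theta_n=\inf\{s:|X_s|\ge n\}$. By Novikov's criterion,
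$d\PP_n=Z_{t\wedge\theta_n}d\PP$ defines a probability measure. The density process is
continuous, so by Girsanov's theorem \cite[Section III.3]{js} the laws of $X_0$ and
$L$ are unchanged. The drift in (\ref{signal}) becomes $f-\bar\sigma h$ up to time
$t\wedge\theta_n$, and this has linear growth with a constant independent of $n$.

Restrict to $\{|X_0|\le N\}$ and stop just before the first jump of $L$ larger than
$N$. The standard second moment estimate, by Doob's and Gronwall's inequalities,
then gives
\[
\PP_n(\theta_n\le t)\le\PP(|X_0|>N)+tF(|z|>N)+C_Nn^{-2}.
\]
Letting $n$ and then $N$ tend to infinity, we find
$\EE Z_t\ge\PP_n(\theta_n>t)\to1$.
\end{proof}

Define $d\tP=Z_{T+1}d\PP$, a measure equivalent to $\PP$, and put $\cY=\cY_{T+1}$.
We record three standard consequences, valid on $[0,T+1]$.

First, under $\tP$ the pair $(V,Y)$ is an $(\cF_t)$-Brownian motion, $L$ is an
$(\cF_t)$-L\'evy process with its original law, and $X_0$ has law $\pi_0$. The signal
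solves (\ref{signal}) with $f-\bar\sigma h$ and $Y$ in place of $f$ and $W$. Thus
Lemma \ref{calm} holds under $\tP$ with $Y$ in place of $W$. We denote the
corresponding event by $\tilde C_k(S)$.

Second, a Brownian motion and a Poisson random measure relative to the same filtration
are independent \cite[Section II.6]{iw}. So under $\tP$ the $\sigma$-field $\cF_s$, the
later increments of $Y$ and the later increments of $L$ are mutually independent. In
particular, $L$ remains a L\'evy process in the filtration $(\cF_s\vee\cY)$.

Third, let $\zeta$ be the continuous, strictly positive version of the martingale
$\tE[\tilde Z_t\mid\cY_t]$, and let $\rho_t=\zeta_t\pi_t$. The Kallianpur--Striebel
formula states that, for each $t$ and each Borel $\varphi\ge0$,
\begin{equation}\label{KS}
\rho_t(\varphi)=\tE[\tilde Z_t\varphi(X_t)\mid\cY]\quad\text{a.s.}
\end{equation}
Its proof in \cite[Section 5]{ccc} uses only the martingale property of $Z$. By a
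monotone class argument, $\varphi$ may also depend on $\omega$ in a $\cY$-measurable way.

\section{Estimates for the Conditional Distribution}

\subsection{Upper estimates}

A signal of size $2^k$ gives $Y$ a slope of order $2^k$. We exclude such slopes over
all but the shortest time spans, and let the shortest span depend on the position in
time.

Put $\epsilon=c_0/4$. Suppose that numbers $\ell_I\in[1,2k]$ are given for
$I\in\cD_k$, $k\ge1$, with
\begin{equation}\label{kraft}
\sum_Ie^{-\ell_I}<\infty .
\end{equation}
Write $\ell_k(t)=\ell_I$ for $t\in I\in\cD_k$. For a constant $A$, let $G_t^n$ be the
event that
\[
|Y_v-Y_{v-u}|\le\epsilon2^ku\quad\text{whenever}\quad
k\ge n,\quad 0<v\le t,\quad A\ell_k(v)4^{-k}<u\le v .
\]
Then $G_t^n\in\cY_t$. The process $t\mapsto\one_{G_t^n}$ is nonincreasing and
left-continuous, hence predictable.

\begin{lemma}\label{good}
There is a constant $A\ge1$, depending only on $\epsilon$ and $m$, such that
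$\PP(G_T^n)\uparrow1$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Work under $\tP$. Suppose that the inequality fails at level $k$ for some
$v\in I\in\cD_k$ and some $u$ with $j\le4^ku<j+1$. After Brownian scaling, a Brownian
motion then oscillates by more than $\epsilon j$ on a fixed interval of length at most
$j+2$. This has probability at most $Ce^{-cj}$, with constants depending on $\epsilon$
and $m$ only. The sum over $j\ge\lfloor A\ell_I\rfloor$ is at most $Ce^{-\ell_I}$ if $A$
is large. Now apply (\ref{kraft}) and the Borel--Cantelli lemma.
\end{proof}

We fix this $A$ and an integer $n$, write $G_t=G_t^n$, and allow constants to depend on
$n$. Set
\begin{gather*}
b_k(t)=\PP(\kappa(X_t)=k,\,G_t),\qquad
\hat\nu_k^0=\nu_{k-1}^0+\nu_k^0+\nu_{k+1}^0,\\
\beta_k(s)=\EE\Big[\one_{G_s}\,
F\big\{z:|z|\ge k^{-5},\ |\kappa(X_s+\tilde\sigma(X_s)z)-k|\le1\big\}\Big].
\end{gather*}
By (\ref{jump}), $\beta_k(s)\le\sum_{j\ge0}b_j(s)Q_{jk}$, where
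\begin{equation}\label{Q}
Q_{jk}=\lambda_k\one_{\{k\le j+C\}}+\sum_{i\ge1,\ |i-k|\le j+C}\nu_i .
\end{equation}
The first term accounts for the jumps with $|z|<1$.

\begin{proposition}\label{upper}
Let $\gamma_k(t,u)=\one_{\{u\le A\ell_k(t)4^{-k}\}}+Ce^{-c4^ku}$, for suitable $c$ and
$C$. For all large $k$ and all $t\in(0,T]$,
\begin{equation}\label{up}
b_k(t)\le\varepsilon_k+\int_{(t-u_k)^+}^t\gamma_k(t,t-s)\beta_k(s)\,ds
+\one_{\{t<u_k\}}\gamma_k(t,t)\,\hat\nu_k^0 .
\end{equation}
\end{proposition}

\begin{proof}
Consider the stopping time $(t-u_k)^+$ together with the $k$-jumps in
$((t-u_k)^+,t]$. By Lemma \ref{calm}, the event $C_k$ holds at all of these times,
outside an event of probability at most $(1+\lambda_ku_k)\varepsilon_k$. Discard that
event, and let $S$ be the last of these times.

Suppose that $\kappa(X_t)=k$. By (\ref{calmeq}), $|\kappa(X_S)-k|\le1$ and
$|h(X_v)-h(X_t)|\le Ck^{-3}2^k$ for $v\in[S,t]$. Condition \ref{c2} then gives, for
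large $k$,
\[
\Big|\int_S^th(X_v)\,dv\Big|\ge2\epsilon2^k(t-S).
\]
If $G_t$ also holds and $k\ge n$, it follows that
\begin{equation}\label{alt}
t-S\le A\ell_k(t)4^{-k}\qquad\text{or}\qquad|W_t-W_S|\ge\epsilon2^k(t-S).
\end{equation}
For any stopping time $S'\le t$, the conditional probability given $\cF_{S'}$ that
(\ref{alt}) holds with $S'$ in place of $S$ is at most $\gamma_k(t,t-S')$.

We apply this to each possible value of $S$. For $k>2A$, the value $t-u_k$ contributes
at most $\gamma_k(t,u_k)\le\varepsilon_k$. The value $0$, when $t<u_k$, contributes the
last term of (\ref{up}). Since $G_t\subset G_s$ for $s\le t$, the $k$-jumps contribute
at most
\[
\EE\sum_s\one_{G_s}\one_{\{|\kappa(X_s)-k|\le1\}}\gamma_k(t,t-s),
\]
where the sum runs over the $k$-jumps in $((t-u_k)^+,t]$. By the compensation formula,
this is the integral in (\ref{up}).
\end{proof}

In particular, for large $k$ and $t\ge u_k$,
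\begin{equation}\label{up2}
b_k(t)\le\varepsilon_k+C\ell_k(t)4^{-k}\sup_{s\in[t-u_k,t]}\beta_k(s).
\end{equation}

\begin{corollary}\label{boot}
Let $g$ be a weight of order $p\ge2$ with $\sum q_k<\infty$. For every $t_0>0$ there is
a constant $C$ such that
\[
\sup_{s\in[t_0,T]}b_j(s)\le C(1+j)^{11}2^{-(p-1)j},\qquad j\ge0 .
\]
\end{corollary}

\begin{proof}
Let $\theta_*=(p-3)^+$ and $0\le\theta\le\theta_*$. Then
$\sum\nu_i2^{\theta i}<\infty$, and so $Q_{jk}\le Ck^{10}2^{\theta(j-k)}$. Suppose that
$\sum_j2^{\theta j}b_j(s)$ is bounded on $[t_1,T]$. Then
$\beta_k\le Ck^{10}2^{-\theta k}$ there, and (\ref{up2}) gives
\[
b_k(t)\le C(1+k)^{11}2^{-(\theta+2)k}\quad\text{on }[t_2,T],
\text{ for every }t_2>t_1 .
\]
The supposition therefore holds on $[t_2,T]$ with $\min(\theta+1,\theta_*)$ in place of
$\theta$. It is trivially true for $\theta=0$ and every $t_1>0$. After finitely many steps
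we obtain the displayed bound on $[t_0,T]$ with $\theta=\theta_*$, and
$\theta_*+2\ge p-1$.
\end{proof}

\subsection{Lower estimates}

We now work under $\tP$. For $a\in\RR^m$ and $s\le t$, let
\[
\cE_{s,t}(a)=\exp\big(a^\top(Y_t-Y_s)-\tfrac12|a|^2(t-s)\big).
\]
Fix a ball $B\subset\RR^d$ centred at the origin; constants may depend on it. Let $\chi_s$
be $\pi_s$ conditioned on $B$, or $\delta_0$ if $\pi_s(B)=0$. Let $F_k$ and $\pi_0^k$ be
the normalised restrictions of $F$ and $\pi_0$ to $\{\kappa=k\}$; we use them only when
these restrictions are nonzero. Define
\begin{align*}
\Lambda_k(s,t)&=\iint\cE_{s,t}\big(h(x+\tilde\sigma(x)z)\big)\,\chi_s(dx)\,F_k(dz),\\
\Lambda_k^0(t)&=\int\cE_{0,t}(h(x))\,\pi_0^k(dx).
\end{align*}
All the vectors $a$ that occur here satisfy $|a|\le K2^k$, for a constant $K\ge1$.

\begin{lemma}\label{moments}
We have $\tE\Lambda_k(s,t)=1$ and
\[
\tE[\Lambda_k(s,t)\Lambda_{k'}(s',t')]\le
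\exp\big(K^22^{k+k'}\,\mathrm{Leb}([s,t]\cap[s',t'])\big).
\]
The same statements hold for the variables $\Lambda_k^0(t)$, with $s=s'=0$.
\end{lemma}

\begin{proof}
The law of $a$ in $\Lambda_k(s,t)$ is $\cY_s$-measurable. Represent it as the image of
Lebesgue measure on $[0,1]$ under a jointly measurable map. Then $\Lambda_k(s,t)$ is an
average of stochastic exponentials $\cE(\xi)$ of $\int\xi^\top dY$, with bounded
predictable integrands $\xi=a\one_{(s,t]}$. Each has mean one, and
\[
\cE(\xi)\cE(\xi')=\cE(\xi+\xi')\exp\int\xi_v^\top\xi_v'\,dv .
\]
Bound the last factor and take expectations.
\end{proof}

\begin{proposition}\label{lower}
There is a constant $C_1$ with the following property. Let
$O_k=\{x:|\kappa(x)-k|\le C_1\}$. For all large $k$, all $t\le T$ and all
$0<\delta\le\min(t,k4^{-k})$,
\begin{equation}\label{low1}
\tE\Big[\Big(\frac{\nu_k}4\int_{t-\delta}^t\rho_s(B)\Lambda_k(s,t)\,ds
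-\rho_t(O_k)\Big)^+\Big]\le\varepsilon_k .
\end{equation}
For all large $k$ and all $t\le k4^{-k}$,
\begin{equation}\label{low2}
\tE\Big[\Big(\frac{\nu_k^0}4\Lambda_k^0(t)-\rho_t(O_k)\Big)^+\Big]\le\varepsilon_k .
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal J$ be the set of times $s\in(t-\delta,t]$ with $X_{s-}\in B$ and
$\kappa(\Delta L_s)=k$. Its elements can be listed by stopping times. Put
\begin{align*}
\Xi&=\sum_{s\in\mathcal J}\tilde Z_s\,\cE_{s,t}(h(X_s))\,
\one_{\{\text{no $k$-jump in }(s,t]\}},\\
\Xi'&=\sum_{s\in\mathcal J}\tilde Z_s\,\cE_{s,t}(h(X_s))\,\one_{\tilde C_k(s)^c}.
\end{align*}
Every element of $\mathcal J$ is a $k$-jump, so $\Xi$ has at most one nonzero term.
Suppose that this term has index $s$ and that $\tilde C_k(s)$ holds. By (\ref{jump}) and
(\ref{calmeq}), $R_s\le C2^k$, and $X_t\in O_k$ for a suitable $C_1$. With $a=h(X_s)$ and
$k$ large,
\begin{align*}
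\log\frac{\tilde Z_t}{\tilde Z_s\,\cE_{s,t}(a)}
&=\int_s^t(h(X_v)-a)^\top dY_v-\frac12\int_s^t(|h(X_v)|^2-|a|^2)\,dv\\
&\ge-Ck^{-1}-Ck^{-3}4^k\delta\ \ge\ -\log2 .
\end{align*}
Hence, in all cases,
\begin{equation}\label{pathwise}
\tilde Z_t\one_{O_k}(X_t)\ge\tfrac12(\Xi-\Xi').
\end{equation}

At each time $s\in\mathcal J$, the second moment of $\cE_{s,t}(h(X_s))$ given $\cF_s$ is
at most $e^{K^2k}$. The conditional Cauchy--Schwarz inequality, Lemma \ref{calm} and the
compensation formula give
\[
\tE\Xi'\le e^{K^2k/2}\varepsilon_k^{1/2}\,\tE\sum_{s\in\mathcal J}\tilde Z_s
\le e^{K^2k/2}\varepsilon_k^{1/2}\nu_k\delta ,
\]
which is again of the form $\varepsilon_k$.

To compute $\tE[\Xi\mid\cY]$ we use the filtration $(\cF_s\vee\cY)$. In it $L$ is a L\'evy
process, and the function
\[
(s,z)\mapsto\one_B(X_{s-})\,\tilde Z_s\,
\cE_{s,t}\big(h(X_{s-}+\tilde\sigma(X_{s-})z)\big)
\]
is predictable. The strong Markov property of $L$ at each jump time replaces the indicator
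in $\Xi$ by $e^{-\lambda_k(t-s)}$. The compensation formula and (\ref{KS}) then give
\[
\tE[\Xi\mid\cY]=\nu_k\int_{t-\delta}^te^{-\lambda_k(t-s)}\rho_s(B)\Lambda_k(s,t)\,ds .
\]
For large $k$ we have $e^{-\lambda_k\delta}\ge\frac12$. Conditioning (\ref{pathwise}) on
$\cY$ proves (\ref{low1}).

For (\ref{low2}), take $\mathcal J=\{0\}$ if $\kappa(X_0)=k$, and $\mathcal J=\emptyset$
otherwise. Inequality (\ref{pathwise}) and the bound $\tE\Xi'\le\varepsilon_k$ follow as
before. Since $X_0$, $L$ and $Y$ are independent under $\tP$, we now have
$\tE[\Xi\mid\cY]=\nu_k^0e^{-\lambda_kt}\Lambda_k^0(t)$.
\end{proof}

\section{The Entropy Criteria}

\begin{theorem}\label{thm:main}
Assume Conditions \ref{c1} and \ref{c2}. Let $g$ be a weight of order $p\ge2$, and let
$\mu$ be a probability measure with compact support in $(0,\infty)$. Then
\[
\int\pi_t(g)\,\mu(dt)
\]
is almost surely finite if $\Sigma(g,\mu)<\infty$, and almost surely infinite if
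$\Sigma(g,\mu)=\infty$.
\end{theorem}

\begin{proof}
Choose $t_0>0$ and $T$ so that $\mu$ is carried by $[2t_0,T]$.

\emph{Convergence.} Suppose that $\Sigma(g,\mu)<\infty$. Put
$\hat q_k=\sum_{i\ge1}q_ie^{-|k-i|}$, a summable sequence, and
\[
\ell_I=\min\Big\{2k,\ 1+\log^+\frac1{\hat q_k\,\mu(I)}\Big\},\qquad I\in\cD_k .
\]
Then $\sum_{I\in\cD_k}e^{-\ell_I}\le C4^ke^{-2k}+\hat q_k$, so (\ref{kraft}) holds. Write
$\bar\ell_k=\int\ell_k(t)\,\mu(dt)$. For every $i$ with $q_i>0$ we have
$\hat q_k\ge q_ie^{-|k-i|}$ and $\Ent_k\le\Ent_i+|k-i|\log4$. Therefore
\begin{equation}\label{ellbar}
\bar\ell_k\le1+\log^+\frac1{\hat q_k}+\Ent_k(\mu)
\le C(1+|k-i|)\Big(1+\log^+\frac1{q_i}+\Ent_i(\mu)\Big).
\end{equation}
The numbers $a_k=4^{-k}g_k$ satisfy $a_{k+1}/a_k\to2^{p-2}$. As $p\ge2$, it follows that
\begin{equation}\label{potter}
a_k\le C\,2^{(p-3/2)|k-i|}a_i\qquad\text{for all }i,k\ge0 .
\end{equation}
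We combine (\ref{Q}), (\ref{ellbar}) and (\ref{potter}), using $\bar\ell_k\le2k$ for the
first term of (\ref{Q}) and $a_i\nu_i=q_i$ for the second. This gives
\[
\sum_{k\ge1}a_k\bar\ell_kQ_{jk}\le
C\,2^{(p-3/2)j}\big((1+j)^{12}+(1+j)^2\,\Sigma(g,\mu)\big).
\]
By (\ref{up2}) and Corollary \ref{boot},
\begin{align*}
\int\EE[g(X_t)\one_{G_t}]\,\mu(dt)
&\le C+C\sum_{j\ge0}\sup_{s\in[t_0,T]}b_j(s)\sum_{k\ge1}a_k\bar\ell_kQ_{jk}\\
&\le C+C\sum_{j\ge0}(1+j)^{23}2^{-j/2}<\infty .
\end{align*}
Since $G_T\subset G_t\in\cY_t$, the left-hand side is at least
$\EE[\one_{G_T}\int\pi_t(g)\,\mu(dt)]$. The integral is thus almost surely finite on
$G_T^n$ for every $n$, and Lemma \ref{good} completes this half of the proof.

\emph{Divergence.} Suppose that $\Sigma(g,\mu)=\infty$, and fix a ball $B$. Choose $k_1$
such that Proposition \ref{lower} applies and $k4^{-k}\le t_0$ for $k\ge k_1$. For
$I\in\cD_k$ put $w_I=(q_k\wedge1)\mu(I)$ if $k\ge k_1$, and $w_I=0$ otherwise. For
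$k\ge k_1$,
\[
\sum_{I\in\cD_k}\psi(w_I)=\psi(q_k\wedge1)+(q_k\wedge1)\Ent_k(\mu).
\]
Either $q_k\ge1$ infinitely often, or these are eventually the terms of (\ref{series}). In
both cases $\sum_I\psi(w_I)=\infty$.

For $w_I>0$, define $\ell_I$ by (\ref{ell}), and put
\[
\delta_I=\frac{\ell_I4^{-k}}{8K^2},\qquad
M_I=\frac1{\mu(I)\,\delta_I}\int_I\int_{t-\delta_I}^t\Lambda_k(s,t)\,ds\,\mu(dt).
\]
The intervals $[s,t]$ occurring in $M_I$ lie in $J_I$ and have length at most $\delta_I$.
If $I\in\cD_k$ and $I'\in\cD_{k'}$ with $k\le k'$, then
$K^22^{k+k'}\delta_{I'}=\frac18 2^{k-k'}\ell_{I'}$. So Lemma \ref{moments} verifies the
hypotheses of Lemma \ref{wlogw} under $\tP$, and $\sum w_I\ell_IM_I=\infty$ almost surely.

Each point lies in a bounded number of the sets $O_k$, so $g\ge c\sum_kg_k\one_{O_k}$. Also
\[
g_k\nu_k\,\mu(I)\,\delta_I=\frac{q_k\mu(I)\ell_I}{8K^2}\ge c\,w_I\ell_I .
\]
Apply (\ref{low1}) with $\delta=\delta_I$ for $t\in I$, integrate against $\mu$, multiply by
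$g_k$ and sum. We obtain
\[
\int\rho_t(g)\,\mu(dt)\ge c\,\inf_{s\le T}\rho_s(B)\,\sum_Iw_I\ell_IM_I-\Theta ,
\]
where $\Theta\ge0$ and $\tE\Theta\le C\sum g_k\varepsilon_k<\infty$. The left-hand side is
therefore almost surely infinite on $\{\inf_{s\le T}\rho_s(B)>0\}$.

Since $\pi$ is c\`adl\`ag, the family $\{\pi_s:s\le T\}$ is almost surely tight. Since
$\zeta$ is continuous and positive, the events just considered exhaust $\Omega$, up to a
null set, as $B$ increases through balls of integer radius. Finally, $\rho_t=\zeta_t\pi_t$
and $\zeta$ is almost surely bounded on $[0,T]$.
\end{proof}

The initial law plays no part in Theorem \ref{thm:main}. It does enter the energy, which is
an integral starting from time zero.

\begin{theorem}\label{thm:energy}
Assume Conditions \ref{c1} and \ref{c2}. The average energy is locally finite if and only if
\begin{equation}\label{both}
\int_{|z|\ge1}\log|z|\,F(dz)<\infty\qquad\text{and}\qquad
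\sum_{k\ge0}\nu_k^0\log\frac1{\nu_k^0}<\infty .
\end{equation}
If (\ref{both}) holds, then $\int_0^T\pi_t(|h|^2)\,dt$ is almost surely finite for every
$T>0$. Otherwise it is almost surely infinite for every $T>0$.
\end{theorem}

\begin{proof}
For any $(\cY_t)$-stopping time $\tau$,
\[
\EE\int_0^\tau|h(X_t)|^2dt=\EE\int_0^\tau\pi_t(|h|^2)\,dt .
\]
If the inner integral on the right is almost surely finite on bounded intervals, we can stop
it when it reaches $N$. The first assertion therefore follows from the other two. In proving
those we may replace $|h|^2$ by $g=1+|h|^2$, for which $g_k=4^k$.

Assume (\ref{both}). For $I=(i4^{-k},(i+1)4^{-k}]$ put
\[
\ell_I=\min\Big\{2k,\ 1+\log^+\frac1{\hat\nu_k^0}+\frac i{2A}\Big\}.
\]
Then $\sum_{I\in\cD_k}e^{-\ell_I}\le C4^ke^{-2k}+C\hat\nu_k^0$, so (\ref{kraft}) holds. If
$t\in I$ and $t\le A\ell_I4^{-k}$, then $i<4^kt$ gives
$4^kt\le2A(1+\log^+(1/\hat\nu_k^0))$. The last term of (\ref{up}) therefore has integral at
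most $C4^{-k}\psi(\hat\nu_k^0)$ in $t$. Put $\bar b_k=\int_0^Tb_k(t)\,dt$. Integrating
(\ref{up}) and using $\ell_I\le2k$, we get for large $k$
\begin{equation}\label{bbar}
\bar b_k\le\varepsilon_k+Ck4^{-k}\int_0^T\beta_k(s)\,ds+C4^{-k}\psi(\hat\nu_k^0).
\end{equation}
Since $\beta_k\le\lambda_k$, this gives first $\bar b_j\le C(1+j)^{11}4^{-j}$ for all $j$.
Next, by (\ref{Q}),
\[
\sum_{k\ge1}kQ_{jk}\le C(1+j)^{12}+C(1+j)^2\sum_{i\ge1}i\nu_i\le C(1+j)^{12}.
\]
Using (\ref{bbar}) a second time,
\[
\sum_k4^k\bar b_k\le C+C\sum_j\bar b_j(1+j)^{12}+C\sum_k\psi(\hat\nu_k^0)<\infty .
\]
The last sum converges because $\psi$ is subadditive. Hence
$\EE[\one_{G_T^n}\int_0^T\pi_t(g)\,dt]$ is finite for every $n$, and Lemma \ref{good} applies.

If the first condition in (\ref{both}) fails, apply Theorem \ref{thm:main} with $\mu$ uniform
on $[T/2,T]$. The series diverges, by (\ref{logF}).

Suppose that the second condition fails. For large $k$, give the interval $I=(0,4^{-k}]$ the
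weight $w_I=\nu_k^0$, and give all other intervals weight zero. Define $\ell_I$ by
(\ref{ell}), and put
\[
\delta_I=\frac{\ell_I4^{-k}}{8K^2},\qquad
M_I=\frac1{\delta_I}\int_0^{\delta_I}\Lambda_k^0(t)\,dt .
\]
As before, Lemmas \ref{moments} and \ref{wlogw} give $\sum w_I\ell_IM_I=\infty$ almost surely.
By (\ref{low2}),
\[
\int_0^T\rho_t(g)\,dt\ge c\sum_Iw_I\ell_IM_I-\Theta
\]
with $\Theta$ integrable under $\tP$. So $\int_0^T\pi_t(g)\,dt=\infty$ almost surely.
\end{proof}

\begin{remark}
Theorem \ref{thm:energy} gives the exact range of the $H^1$ property on which
\cite[Section 6]{ccc} relies. Let $\tau\le T$ be a $(\cY_t)$-stopping time. Then
\[
\EE\int_0^\tau|h(X_s)|^2ds=\tE\int_0^\tau\tilde Z_s|h(X_s)|^2ds .
\]
By the $Z\log Z$ lemma of \cite{ccc}, this is finite if and only if
$\tE[\tilde Z_\tau\log\tilde Z_\tau]<\infty$, and in that case $\sup_{s\le\tau}\tilde Z_s$ is
$\tP$-integrable. Conversely, a positive continuous martingale started at one and with
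integrable supremum belongs to $L\log L$, by Gundy's reverse maximal inequality \cite{gundy}.
Thus $\tilde Z$ is locally in $H^1(\tP)$ along observation stopping times if and only if
(\ref{both}) holds. We do not claim that the filtering equations themselves require
(\ref{both}).
\end{remark}

When the signal is independent of $W$, the two energies agree on deterministic intervals
\cite[Section 2.1]{ccc}. After stopping they behave quite differently, because under $\tP$ the
observations give no warning of a large jump.

\begin{theorem}\label{thm:transformed}
Assume Conditions \ref{c1} and \ref{c2}. The transformed average energy is locally finite if
and only if $\EE|X_0|^2<\infty$ and $\int_{|z|\ge1}|z|^2F(dz)<\infty$.
\end{theorem}

\begin{proof}
Sufficiency, with deterministic times, is proved in \cite[Section 3.1]{ccc}. For necessity,
take $T=1$ and choose $N$ so that $\Gamma=\{\tau_N>1\}\in\cY$ has $\tP(\Gamma)\ge\frac34$. By
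the change of measure and Condition \ref{c2},
\begin{equation}\label{gam}
\tE\Big[\one_\Gamma\int_0^1R_s^2\,ds\Big]<\infty .
\end{equation}
For a stopping time $S\le\frac12$, let $D(S)$ be the event that $R_v\ge R_S/2$ throughout
$[S,S+u_k]$. By Lemma \ref{calm}, and since $\lambda_ku_k\to0$, we can fix $k$ so large that
$\tP(D(S)\mid\cF_S)\ge\frac34$ for every such $S$.

Under $\tP$ the event $\Gamma$ is independent of $\cF_0$. Hence
$\tP(\Gamma\cap D(0)\mid\cF_0)\ge\frac12$, and (\ref{gam}) gives $\EE R_0^2<\infty$.

We may assume that $F(|z|\ge1)>0$. Let $\hat F$ be the normalised restriction of $F$ to
$\{|z|\ge1\}$, let $S$ be the first time at which $|\Delta L_S|\ge1$, and put
$\varpi=\tP(S\le\frac12)>0$. As $S$ is independent of $\cY$, for large $n$ the event
\[
\Gamma'=\Gamma\cap\{S\le\tfrac12,\ |X_{S-}|\le n\}
\]
has $\tP(\Gamma')\ge\varpi/2$. The compensation formula in $(\cF_s\vee\cY)$ shows that
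$\tP(\Gamma',\,\Delta L_S\in U)=\tP(\Gamma')\hat F(U)$ for every Borel set $U$. On the other
hand,
\[
\tP\big(S\le\tfrac12,\ \Delta L_S\in U,\ D(S\wedge\tfrac12)^c\big)\le\tfrac14\varpi\hat F(U).
\]
So $\Gamma'\cap D(S\wedge\frac12)\cap\{\Delta L_S\in U\}$ has probability at least
$\frac14\varpi\hat F(U)$. On this event,
\[
\int_0^1R_s^2\,ds\ge\tfrac14u_k\big((c_0|\Delta L_S|-n)^+\big)^2 .
\]
Now (\ref{gam}) forces $\int|z|^2\hat F(dz)<\infty$.
\end{proof}

\begin{remark}
We return to Section \ref{cases}, still under Conditions \ref{c1} and \ref{c2}. At each fixed
$t>0$, and for every initial law, the filter has finite variance almost surely if (\ref{entF})
holds, and infinite variance almost surely if it fails. The moment condition (\ref{loglog}) is
sufficient. No moment condition is necessary and sufficient, since enlarging the jumps can turn
an infinite conditional variance into a finite one.

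The weights also resolve logarithmic corrections. If $L$ is $\alpha$-stable, $0<\alpha<2$, and
$g(x)=|x|^{2+\alpha}(\log|x|)^{-1}(\log\log|x|)^{-a}$ for large $|x|$, then $q_k$ is of order
$k^{-1}(\log k)^{-a}$. So $\pi_t(g)$ is almost surely finite exactly when $a>2$, although
$\sum q_k$ converges for every $a>1$. For the same signal, started at a fixed point, the average
energy is locally finite and the transformed average energy is not.
\end{remark}

\end{document}
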